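# The Sign Condition of CC-PAM-Stationarity and Spurious Minimizers of Cardinality-Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous relaxation of a cardinality-constrained problem has local minimizers that are not local minimizers of the original problem. We ask whether the safeguarded augmented Lagrangian method, which sees only the relaxation, can recognize them. It can, provided that the subproblems are solved to second order and the iterates themselves obey the sign condition of CC-PAM-stationarity. Neither requirement suffices alone, and a reset of the auxiliary multipliers supplies the second. For generic problems, the possible feasible limits are then exactly the local minimizers of the original problem. For arbitrary quadratic programs, a feasible limit either has at least $\kappa-d$ nonzero entries or is a KKT point of the problem without the cardinality constraint. Here $\kappa$ is the cardinality bound and $d$ measures the failure of linear independence. For consistent linear constraints of rank at most $\kappa$, every limit is feasible. Both thresholds, and the exponents in the subproblem tolerances, are best possible.

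## 1 Introduction

Cardinality-constrained optimization problems (CCOP) model portfolio selection, subset selection in regression and sparse recovery. Burdakov, Kanzow and Schwartz [7] made them accessible to smooth solvers by replacing $\|x\|_0\le\kappa$ with constraints on an auxiliary vector $y$, among them $x\circ y=0$.

This relaxation preserves global minimizers but creates new local ones. Let $e$ be the vector of ones and $f(x)=\frac12\|x-e\|^2$. Every 0–1 vector $x$ with at most $\kappa$ ones gives a local minimizer $(x,e-x)$ of the relaxation. Only those with exactly $\kappa$ ones are local minimizers of CCOP. The others have feasible descent directions, and we call them *spurious*.

The convergence theory of the safeguarded augmented Lagrangian method on the relaxation does not exclude these points. Kanzow, Raharja and Schwartz obtained CC-M-stationary [12] and CC-AM-stationary [13] limits. Medeiros et al. [17] added a second-order condition. Pang, Xue and Xu [18] adapted the sign conditions of [2] and obtained CC-PAM-stationary limits. All the spurious points above satisfy all of these conditions.

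Stronger conclusions have been reached by changing the model or the method. Lämmel and Shikhman [15] perturb the relaxation and follow Morse indices along a regularization. Jia et al. [10] keep the cardinality constraint in the subproblems. Birgin and Martínez [5, 6] also keep it, and search over swaps of variables. With swaps that preserve the constraint values, they prove that feasible limits satisfying a linear independence condition are B-stationary.

Two observations in [18] suggest another route. The spurious origin is CC-PAM-stationary [18, Example 3.2], and the sequence generated by the algorithm need not itself be a CC-PAM sequence. What do we learn when the *generated* sequence satisfies the sign condition? Together with curvature information, this turns out to eliminate the spurious points. Our contributions are the following.

- We bound the support of the limiting multiplier of such a sequence. It follows that, for generic problems, the possible feasible limits are exactly the local minimizers of CCOP (Theorems 4.1 and 4.2). Without the sign condition, the standard method can converge to a spurious point through strict local minimizers of its subproblems.

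- We remove genericity and linear independence. For quadratic programs, and for nonlinear programs under a constant rank and a second-order condition, a feasible limit with fewer than $\kappa-d$ nonzero entries is a KKT point of the problem without the cardinality constraint (Theorem 5.1). For $d=0$ this gives B-stationarity, with no search over supports.

- We prove feasibility of the limits, which the results above assume, for consistent linear constraints of rank at most $\kappa$ (Theorem 5.2). Consequently, for best subset selection, sparse nonnegative least squares and sparse convex quadratic programs on the simplex, every limit is a local minimizer of CCOP.

Using the curvature of subproblems along level curves of $x_iy_i$ is an idea from complementarity-constrained optimization [19, 4], where it improves C-stationarity to M-stationarity. Theorem 5.1 also resembles results on rank-deficient points of low-rank factorizations [8, 16]. Here, however, the lifted problem does have spurious minimizers, and it is the penalization that removes them.

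Sect. 2 collects definitions and known results. Sect. 3 presents the method and two lemmas. Sect. 4 studies the sign condition, Sect. 5 treats degenerate problems and feasibility, and Sect. 6 concludes.

Notation: $I_g(x)=\{i:g_i(x)=0\}$, $I_0(x)=\{i:x_i=0\}$ and $x_+=\max\{x,0\}$. The $e_i$ are the unit vectors, $\circ$ is the Hadamard product, $\|\cdot\|$ is the Euclidean norm, and $N_X$ is the normal cone. For positive sequences, $a\asymp b$ means $a=O(b)$ and $b=O(a)$. The letter $c$ denotes positive constants.

## 2 Preliminaries

Let $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^\ell$ be $C^2$, and let $1\le\kappa<n$ be an integer. Let $X=\{x:x_i\ge0,\ i\in P\}$ for an index set $P$. The setting of [18] is $P=\emptyset$. CCOP is the problem
$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad x\in X,\quad \|x\|_0\le\kappa. \tag{1}$$
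Deleting the last constraint gives the *parent problem*. The *relaxation* replaces that constraint by
$$x\circ y=0,\qquad e^Ty\ge n-\kappa,\qquad y\le e. \tag{2}$$

Put $L=f+\lambda^Tg+\mu^Th$. A feasible point $x^*$ is *CC-M-stationary* if
$$\nabla_xL(x^*,\lambda,\mu)+v+\nu=0 \tag{3}$$
for some $\lambda\ge0$ supported in $I_g(x^*)$, some $\mu$, some $v$ supported in $I_0(x^*)$ and some $\nu\in N_X(x^*)$. For $v=0$ these are the KKT conditions of the parent problem.

*CC-PAM-stationarity* [18] asks that (3) hold asymptotically along some sequence $x^k\to x^*$, with sign conditions on the multipliers. For convergent multipliers, the condition belonging to the cardinality constraint reads
$$v_i^kx_i^k>0\quad\text{whenever}\quad\lim_k v_i^k\ne0. \tag{4}$$

A feasible point is *B-stationary* if $\nabla f(x^*)^Tp\ge0$ on the tangent cone of the feasible set of (1). A feasible KKT point of the parent problem is B-stationary. So is a CC-M-stationary point with $\|x^*\|_0=\kappa$, because nearby feasible points have the same support.

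**Definition 2.1** [9]. At a feasible point $x^*$, consider the family
$$\nabla g_i(x)\ (i\in I_g(x^*)),\qquad \nabla h_j(x)\ (j\le \ell),\qquad e_i\ (i\in I_0(x^*)).$$
*CC-LICQ* holds if it is linearly independent at $x^*$. *CC-CRCQ* holds if each subfamily has constant rank near $x^*$.

CC-CRCQ follows from CC-LICQ, and it always holds for affine constraints.

**Definition 2.2.** The *defect* $d(x^*)$ is the dimension of the space of vectors in
$$\operatorname{span}\{\nabla g_i(x^*)\ (i\in I_g(x^*)),\ \nabla h_j(x^*)\ (j\le \ell)\}$$
that vanish on the support of $x^*$.

Under CC-LICQ the defect is zero. We use two known results.

**Proposition 2.1** [3]. *Let $x^*$ solve a $C^2$ system $G(x)\le0$, $E(x)=0$. Suppose that each subfamily of the gradients of the equalities and the active inequalities has constant rank near $x^*$. Then, near $x^*$, the distance from $x$ to the solution set is $O(\|(G(x)_+,E(x))\|)$.*

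For $P=\emptyset$, a CC-M-stationary point is *nondegenerate* [14] if:

- CC-LICQ holds, and $\lambda_i>0$ for all $i\in I_g(x^*)$;
- in case $\|x^*\|_0<\kappa$, we have $v_i\ne0$ for all $i\in I_0(x^*)$;
- the form $\nabla^2_{xx}L$ is nonsingular on the orthogonal complement of the family in Definition 2.1.

**Proposition 2.2** [14, Theorems 1, 2 and 4, Lemma 3]. *Let $P=\emptyset$. For an open and dense set of data $(f,g,h)$ in the strong $C^2$ topology, CC-LICQ holds at every feasible point, and all CC-M-stationary points, including all local minimizers, are nondegenerate. A nondegenerate point is a local minimizer if and only if $\|x^*\|_0=\kappa$ and the above form is positive definite. It is then a strict local minimizer.*

We call the problems in this set *generic*.

## 3 A Second-Order Safeguarded Augmented Lagrangian Method

For $\rho>0$ and $\bar\Lambda=(\bar\lambda,\bar\mu,\bar\gamma,\bar\delta,\bar\eta)$ with $\bar\lambda,\bar\delta,\bar\eta\ge0$, let
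$$\begin{aligned}\mathscr L(x,y)=f(x)+\frac\rho2\Big[&\|(g(x)+\bar\lambda/\rho)_+\|^2+\|h(x)+\bar\mu/\rho\|^2+\|x\circ y+\bar\gamma/\rho\|^2\\&+(n-\kappa-e^Ty+\bar\delta/\rho)_+^2+\|(y-e+\bar\eta/\rho)_+\|^2\Big].\end{aligned}$$
The multiplier estimates at $(x,y)$ are
$$\lambda=(\rho g(x)+\bar\lambda)_+,\qquad\mu=\rho h(x)+\bar\mu,\qquad\gamma=\rho\,x\circ y+\bar\gamma,\qquad v=\gamma\circ y,$$
$$\delta=(\rho(n-\kappa-e^Ty)+\bar\delta)_+,\qquad\eta=(\rho(y-e)+\bar\eta)_+.$$
Given a tolerance $\epsilon\ge0$, put
$$A=\{i:\rho g_i(x)+\bar\lambda_i\ge-\epsilon\},\quad F=\{i:\rho(y_i-1)+\bar\eta_i<-\epsilon\},\quad B=\{i\in P:x_i=0\}.$$
Let $J$ be the Jacobian of $(g_A,h)$ at $x$, let $H=\nabla_{xx}^2L(x,\lambda,\mu)$, and define
$$Q(p,q)=p^THp+\rho\|Jp\|^2+\sum_{i=1}^n\big[2\gamma_ip_iq_i+\rho(y_ip_i+x_iq_i)^2\big]+\rho(e^Tq)^2+\rho\sum_{i\notin F}q_i^2 .$$
We accept $(x,y)\in X\times\mathbb R^n$ if, for some $\nu\in N_X(x)$,
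$$\|\nabla_xL(x,\lambda,\mu)+v+\nu\|\le\epsilon, \tag{5}$$
$$|\gamma_ix_i-\delta+\eta_i|\le\epsilon\quad\text{for all }i, \tag{6}$$
$$Q(p,q)\ge-\epsilon(\|p\|^2+\|q\|^2)\quad\text{whenever }p_B=0. \tag{7}$$

Conditions (5) and (6) are the usual first-order test. Condition (7) is an eigenvalue test of the kind used in [1].

Every local minimizer of $\mathscr L$ on $X\times\mathbb R^n$ is accepted, even for $\epsilon=0$. Indeed, the inequality terms omitted from $Q$ vanish nearby. Applying $(a+b)_+^2\le(a_++b)^2$ to the others gives a local $C^2$ majorant of $\mathscr L$ that touches it at the point and has Hessian $Q$ there.

**Algorithm 3.1.**

**Step 1** (Initialization) Fix $\rho_1>0$, $\tau,\sigma>1$, and a bounded set of safeguarded multipliers that contains $0$. Set $k=1$.

**Step 2** (Parameters) Choose $\bar\Lambda^k$ in this set, and choose $\epsilon_k\ge0$ in such a way that $\rho_k\epsilon_k\to0$.

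**Step 3** (Subproblem) Find $(x^k,y^k)$ satisfying (5)–(7) for $\rho_k,\bar\Lambda^k,\epsilon_k$.

**Step 4** (Penalty parameter) Let $m_k$ be the largest of the norms of
$$h(x^k),\quad x^k\circ y^k,\quad\min\{-g(x^k),\tfrac{\bar\lambda^k}{\rho_k}\},\quad\min\{e^Ty^k-n+\kappa,\tfrac{\bar\delta^k}{\rho_k}\},\quad\min\{e-y^k,\tfrac{\bar\eta^k}{\rho_k}\}.$$
Put $\rho_{k+1}=\rho_k$ if $k=1$ or $\tau m_k\le m_{k-1}$, and $\rho_{k+1}=\sigma\rho_k$ otherwise. Increase $k$ and return to Step 2.

For $P=\emptyset$ this is the method of [12, 18], with the additional test (7) and a rate for $\epsilon_k$. If $\rho_k$ is bounded, then $m_k\to0$ and all accumulation points are feasible.

**Conventions.** Until Theorem 5.2, $(x^*,y^*)$ is a feasible accumulation point at which CC-CRCQ holds. We write $S=\operatorname{supp}x^*$ and $d=d(x^*)$. We work along a subsequence converging to $(x^*,y^*)$ on which $A$, $F$ and $B$ are constant. We usually omit the index $k$, and statements are meant for large $k$.

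Suppose that an inequality constraint of the relaxation is inactive at $(x^*,y^*)$. Then the argument of $(\cdot)_+$ in its multiplier estimate is eventually below $-\epsilon$. This is clear if $\rho\to\infty$. Otherwise $m_k\to0$ forces the corresponding safeguarded multiplier to tend to zero. Hence
$$A\subseteq I_g(x^*),\qquad y_i^*=1\ \ (i\notin F),\qquad e^Ty^*=n-\kappa\ \text{ if }\delta>0\text{ for large }k. \tag{8}$$
In particular $S\subseteq F$. Note also that $\eta_F=0$.

For $T\supseteq S$, let
$$N_k(T)=\{p:\operatorname{supp}p\subseteq T,\ J_kp=0\},$$
and define $N(T)$ in the same way from $J^*=\lim J_k$. By CC-CRCQ these spaces have equal dimension. Therefore the orthogonal projectors onto $N_k(T)$ converge to the projector onto $N(T)$.

The first lemma is a variant of the analysis in [12]. For the use of error bounds to control multipliers, see also [11].

**Lemma 3.1.** *The sequence $(\lambda,\mu,v,\nu)$ is bounded, and $v_i\to0$ whenever $y_i^*=0$.*

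*Proof* This is immediate if $\rho$ is bounded, so let $\rho\to\infty$. Put
$$Z=\{i:y_i^*\ne0\}\subseteq I_0(x^*),\qquad r=\|(g(x)_+,h(x),x_Z)\|,\qquad\omega=1+\rho r.$$
Then $r\to0$, and $\lambda,\mu,\gamma_Z=O(\omega)$.

We first claim that $v_i=o(\omega)$ for $i\notin Z$. Suppose instead that $|v_i|\ge c\,\omega$ on a subsequence. Put $\Delta=\rho\delta$. Multiplying (6) by $\rho y_l$ gives
$$\gamma_l(\gamma_l-\bar\gamma_l)=\Delta y_l+o(1)\qquad(l\in F). \tag{9}$$
Since $y_i\to0$, we have $i\in F$ and $|\gamma_i|\to\infty$. Thus $y_i>0$, $\rho y_i\to\infty$, and
$$v_i^2=(1+o(1))\,\Delta y_i^3. \tag{10}$$
In particular $\delta>0$ and $1/\Delta=O(y_i^3)$. The left side of (9) is bounded below, so $y_l\ge-O(y_i^3)$ for $l\in F$. For $l\notin F$ we have $y_l\ge1-O(1/\rho)$. Consequently
$$n-|F|+(1-o(1))y_i\le e^Ty\le n-\kappa+\bar\delta/\rho .$$
As $1/\rho=o(y_i)$, this gives $|F|>\kappa$. By (8), some $j\in F$ has $y_j^*>0$. Applying (9) to $j$ gives $\Delta=O(\omega^2)$. Then (10) gives $v_i=o(\omega)$, a contradiction. The claim is proved.

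It remains to show that $\rho r$ is bounded. Suppose that $\rho r\to\infty$ on a subsequence. Proposition 2.1 gives points $z$ with
$$g(z)\le0,\quad h(z)=0,\quad z_{Z\cup B}=0,\quad\|x-z\|=O(r).$$
Take the inner product of the vector in (5) with $x-z$. The term $\nu^T(x-z)$ vanishes. Taylor's formula and the claim yield
$$\lambda^Tg(x)+\mu^Th(x)+\sum_{i\in Z}v_ix_i\le O(r)+o(\rho r^2).$$
If $g_i(x)<0$ and $\lambda_i>0$, then $\lambda_i=O(1)$ and $g_i(x)=O(1/\rho)$. So, by the definition of the multipliers, the left side is at least $c\rho r^2-O(r)-O(1/\rho)$. Division by $\rho r^2$ gives a contradiction.

Hence $\omega$ is bounded, and $\nu$ is bounded by (5). ∎

From now on we also assume that $(\lambda,\mu,v,\nu)\to(\lambda^*,\mu^*,v^*,\nu^*)$. These limits satisfy (3), so $x^*$ is CC-M-stationary. We put $H^*=\lim H_k$.

**Lemma 3.2.** *Suppose that $\delta>0$ and $\epsilon=o(\delta)$. Then $x_i\ne0$ for all $i\in F$. Moreover, the ratio $a_i=v_i/x_i$ tends to $+\infty$ for at most $d+1$ indices $i\in F$.*

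*Proof* By (6),
$$\gamma_ix_i=(1+o(1))\,\delta>0\qquad(i\in F). \tag{11}$$
This proves the first statement, and shows that any $p$ supported in $F$ is allowed in (7). For such $p$, define $q=q(p)$ by $q_i=-y_ip_i/x_i$ on $F$ and $q_i=0$ elsewhere. For $i\in F$,
$$y_ip_i+x_iq_i=0,\qquad\gamma_ip_iq_i=-a_ip_i^2,\qquad\epsilon q_i^2=\frac{\epsilon y_i}{\gamma_ix_i}\,a_ip_i^2=o(|a_i|)\,p_i^2. \tag{12}$$

Let $W=\{i\in F:a_i\to+\infty\}$, and suppose that $|W|\ge d+2$. By Lemma 3.1, $a_i\to0$ on $S$, so $W\cap S=\emptyset$. Let $J^*_S$ consist of the columns of $J^*$ indexed by $S$. By Definition 2.2, $\operatorname{rank}J^*-\operatorname{rank}J^*_S\le d$. Therefore
$$\dim N_k(S\cup W)-\dim N_k(S)\ge|W|-d\ge2.$$
We can thus choose a unit vector $p^k\in N_k(S\cup W)$ that is orthogonal to $N_k(S)$ and satisfies $e^Tq(p^k)=0$. By (7) and (12),
$$\sum_{i\in W}a_i(p_i^k)^2=O(1).$$
Hence $p^k_W\to0$. Any accumulation point of $p^k$ is then a unit vector that belongs to $N(S)$ and is orthogonal to $N(S)$. This is impossible. ∎

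## 4 A New Role for the Sign Condition

**Definition 4.1.** The subsequence is *positive* if $v_ix_i\ge0$ for all $i\in I_0(x^*)$, and
$$v_ix_i>0,\quad\epsilon=o(v_ix_i)\qquad\text{whenever }v_i^*\ne0.$$

For exact subproblem solutions converging to a nondegenerate point with $\|x^*\|_0<\kappa$, this is precisely condition (4), imposed on the iterates.

**Theorem 4.1.** *If the subsequence is positive, then $\|v^*\|_0\le n-\kappa+d$.*

*Proof* Let $G=\operatorname{supp}v^*$, which we may assume to be nonempty, and let $j\in G$. By Lemma 3.1, $y_j^*\neq0$, so $x_j^*=0$. Multiplying (6) by $y_j$ gives
$$y_j(\delta-\eta_j)=(1+o(1))\,v_jx_j>0.$$
If $y_j^*<0$, then $\eta_j=0$ and the left side is nonpositive. Hence $y_j^*>0$ and
$$\delta\ge c\,v_jx_j. \tag{13}$$
So Lemma 3.2 applies. Since $a_j\to+\infty$ for each $j\in G\cap F$, we obtain $|G\cap F|\le d+1$.

For $i\in F\cap I_0(x^*)$, the inequality $y_i\gamma_ix_i=v_ix_i\ge0$ and (11) give $y_i\ge0$. Thus $y^*\ge0$, and (8) gives
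$$n-|F|+\sum_{i\in F}y_i^*=n-\kappa .$$
If $G\cap F=\emptyset$, then $|G|\le n-|F|\le n-\kappa$. Otherwise the sum is positive, so $n-|F|\le n-\kappa-1$, and $|G|\le(n-\kappa-1)+(d+1)$. ∎

Positivity cannot be omitted, even for the standard multiplier update.

**Example 4.1.** Let $n=2$, $\kappa=1$ and $f=\frac12\|x-e\|^2$, with no other constraints. Take $\rho=10$, $\tau=2$ and $\bar\delta=0$. Consider $x=(\xi,\xi)$ near $0$ and $y=(\zeta,\zeta)$ near $e$, so that $\delta=0$. Write $\gamma,\eta$ for the common values of the components of these multipliers.

For $\eta>0$, stationarity of $\mathscr L$ means
$$\xi=-\eta/\gamma,\qquad\zeta=(1-\xi)/\gamma,\qquad(\bar\gamma,\bar\eta)=\Psi(\gamma,\eta):=(\gamma-10\xi\zeta,\ \eta-10(\zeta-1)).$$
The smooth map $\Psi$ fixes $(1,0)$, and its derivative there is $\left(\begin{smallmatrix}1&10\\10&-9\end{smallmatrix}\right)$. The standard update is the local inverse $\Psi^{-1}$. Its derivative is symmetric, with eigenvalues approximately $0.139$ and $-0.066$. The first has the eigenvector $(1,(\sqrt5-1)/2)$.

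Hence $\Psi^{-1}$ is locally a contraction with constant $1/5$. It maps a small truncated cone around this direction, with vertex $(1,0)$, into itself. A narrow such cone, without its vertex, lies in $\{\eta>0\}$.

Start in this cone. Since $m_k=\frac{\sqrt2}{10}\|(\gamma-\bar\gamma,\eta-\bar\eta)\|_\infty$, Step 4 never increases $\rho$. The Hessian of $\mathscr L$ consists of two blocks close to $\left(\begin{smallmatrix}11&1\\1&10\end{smallmatrix}\right)$, so every iterate is a strict local minimizer of its subproblem. Nevertheless $x^k\to0$, which is spurious. At every iteration, $v_ix_i=-\zeta\eta<0$.

The freedom in Step 2 allows us to enforce positivity where it is needed.

**Assumption 4.1** (reset rule). There is $\theta>0$ such that $\bar\gamma^k=\bar\eta^k=0$ and $\bar\delta^k=0$ whenever $x^k$ has fewer than $\kappa$ entries of modulus at least $\theta$.

To implement this, solve the subproblem with the usual multipliers. If the result has too few large entries, solve it once more with these three multipliers set to zero. The choice of $\bar\lambda^k$ and $\bar\mu^k$ is not restricted.

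**Lemma 4.1.** *Under Assumption 4.1, the subsequence is positive if $\|x^*\|_0<\kappa$.*

*Proof* Eventually $\bar\gamma=0$, so $v_ix_i=\rho x_i^2y_i^2\ge0$. If $v_i^*\ne0$, then $v_ix_i=v_i^2/(\rho y_i^2)\ge c/\rho$, while $\epsilon=o(1/\rho)$. ∎

The converse direction is the classical penalty argument.

**Proposition 4.1.** *Every strict local minimizer $\hat x$ of CCOP is the limit of $x^k$ in a bounded run of Algorithm 3.1 with $\bar\Lambda^k=0$ and $\epsilon_k=0$.*

*Proof* Let $U$ be a closed ball around $\hat x$ in which $\hat x$ is the only global minimizer of CCOP. The last two penalty terms are together coercive in $y$. So $\mathscr L$ has a minimizer $(x_\rho,y_\rho)$ on $(X\cap U)\times\mathbb R^n$, with value at most $f(\hat x)$.

These minimizers are bounded for $\rho\ge1$. Their accumulation points as $\rho\to\infty$ are feasible and have objective value at most $f(\hat x)$. Hence $x_\rho\to\hat x$. For large $\rho$ they are therefore local minimizers on $X\times\mathbb R^n$.

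Take $\rho_1$ large and use these points in Step 3. If $\rho_k$ stays bounded, the accumulation points are again feasible. So $x^k\to\hat x$ in either case. ∎

**Theorem 4.2.** *Let $P=\emptyset$.*

*(i) Suppose that $x^*$ is nondegenerate, and that the subsequence is positive or Assumption 4.1 holds. Then $x^*$ is a strict local minimizer of CCOP.*

*(ii) For a generic problem, consider all runs that satisfy Assumption 4.1. The $x$-parts of their feasible accumulation points are exactly the local minimizers of CCOP.*

*Proof* (i) Here $d=0$ and the multipliers in (3) are unique. If $\|x^*\|_0<\kappa$, nondegeneracy gives $\|v^*\|_0>n-\kappa$. This contradicts Theorem 4.1 and Lemma 4.1. Thus $\|x^*\|_0=\kappa$.

Strict complementarity gives $A=I_g(x^*)$. Let $p\in N(S)$, and choose $p^k\in N_k(S)$ with $p^k\to p$. For $i\in S$, Lemma 3.1 gives $\rho y_i^2=(v_i-\bar\gamma_iy_i)/x_i\to0$. Hence $Q(p^k,0)\to p^TH^*p$, and this limit is nonnegative by (7). Being nonsingular, the form $H^*$ is positive definite on $N(S)$. Proposition 2.2 finishes the proof.

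(ii) Combine (i) with Propositions 2.2 and 4.1. ∎

## 5 Convergence without Nondegeneracy

For degenerate problems, Theorem 4.1 still allows $v^*\ne0$ when $\|x^*\|_0<\kappa$. We exclude this by comparing the speeds at which different entries of $x^k$ tend to zero.

**Theorem 5.1.** *Let Assumption 4.1 hold, and let $(x^*,y^*)$ be a feasible accumulation point at which CC-CRCQ holds. Assume one of the following.*

*(a) $w^TH^*w>0$ for all $w\neq0$ such that $|S\cup\operatorname{supp}w|\le\kappa$, $\nabla h(x^*)^Tw=0$, and $\nabla g_i(x^*)^Tw=0$ whenever $\lambda_i^*>0$.*

*(b) $f$ is quadratic, not necessarily convex, $g$ and $h$ are affine, and $\rho_k^3\epsilon_k\to0$.*

*Then $\|x^*\|_0\ge\kappa-d(x^*)$, or $x^*$ is a KKT point of the parent problem. In particular, $x^*$ is B-stationary if $d(x^*)=0$.*

Condition (a) holds, for instance, if $g$ is convex, $h$ is affine, and $\nabla^2f(x^*)$ is positive definite on $\kappa$-sparse vectors. In case (b), CC-CRCQ is automatic.

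*Proof* Suppose that $|S|<\kappa-d$ and $v^*\ne0$. Eventually $\bar\gamma=\bar\eta=0$ and $\bar\delta=0$, so $v_i=\rho x_iy_i^2$. Since $x\circ y\to0$, we must have $\rho\to\infty$. By (13) and the proof of Lemma 4.1, $\delta\ge c/\rho$. So Lemma 3.2 applies, with $a_i=\rho y_i^2$, and (11) becomes
$$\rho x_i^2y_i=(1+o(1))\,\delta,\qquad y_i>0\qquad(i\in F). \tag{14}$$

*i) The sizes of the entries.* For $i\notin F$ we have $y_i\ge1-\epsilon/\rho$. Therefore
$$n-\kappa-\delta/\rho=e^Ty\ge n-|F|-n\epsilon/\rho.$$
As $\epsilon=o(\delta)$, it follows that $|F|\ge\kappa+1$. By (8), there is $j\in F$ with $y_j^*>0$. Since $v$ is bounded, $x_j=O(1/\rho)$, and likewise $x_i=O(1/\rho)$ for $i\notin F$. Applying (14) to $j$ gives $\delta\asymp1/\rho$. Hence
$$x_i^2y_i\asymp\rho^{-2},\qquad a_ix_i^4\asymp\rho^{-3}\qquad(i\in F). \tag{15}$$

Pass to a subsequence on which $a_i\to a_i^*\in[0,\infty]$ for every $i\in F$, and put
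$$T=\{i\in F:a_i^*<\infty\}.$$
Then $S\subseteq T$ and $j\notin T$. Lemma 3.2 gives
$$|T|\ge(\kappa+1)-(d+1)>|S|.$$
Since $y^*_T=0$, feasibility gives $|T|\le\kappa$, and Lemma 3.1 gives $v_T^*=0$. Also $\nu_T=0$, because $x_i\ne0$ on $F$.

*ii) The direction of approach.* Put $t=\|x-x^*\|$. Applying (15) to an index in $T\setminus S$ gives
$$t\ge c\rho^{-3/4}. \tag{16}$$
On the other hand, $x_i=o(\rho^{-3/4})$ for all $i\notin T$. So, on a subsequence, $(x-x^*)/t$ tends to a unit vector $w$ supported in $T$.

The boundedness of $\lambda$ and $\mu$ and the definition of $A$ show that $g_A(x)$ and $h(x)$ are $O(1/\rho)=o(t)$. Thus $J^*w=0$, that is, $w\in N(T)$.

*iii) The first-order test gives $w^TH^*w\le0$.* Choose $w^k\in N_k(T)$ with $w^k\to w$, and take the inner product of the vector in (5) with $w^k$. Both $\lambda$ and $\lambda^*$ are supported in $A$, and $J_kw^k=0$. We may therefore replace $(\lambda,\mu)$ by $(\lambda^*,\mu^*)$. By (3), $\nabla_xL(x^*,\lambda^*,\mu^*)$ vanishes on $T$. Taylor's formula now gives
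$$t\,w^TH^*w+\sum_{i\in T}a_ix_iw_i^k=o(t)+O(\epsilon)=o(t).$$
For $i\in S$, (15) and (16) give $a_ix_i=O(\rho^{-3})=o(t)$. For $i\in T\setminus S$ we have $x_i/t\to w_i$. Dividing by $t$, we obtain
$$w^TH^*w=-\sum_{i\in T\setminus S}a_i^*w_i^2\le0. \tag{17}$$
This contradicts (a).

*iv) Case (b).* Now $H_k=H^*$ and $J_k=J^*$. Apply (7) with $p=w$ and
$$q_i=-y_iw_i/x_i\ \ (i\in T),\qquad q_j=-\sum_{i\in T}q_i,\qquad q_i=0\ \text{ otherwise}.$$
Since $w_j=0$ and $e^Tq=0$, this gives
$$w^TH^*w\ge2\sum_{i\in T}a_iw_i^2-(\rho x_j^2+\epsilon)\|q\|^2-\epsilon.$$
Here $\rho x_j^2+\epsilon=O(1/\rho)$. For $i\in T$, (15) gives $q_i^2=O(\rho y_i)\,a_iw_i^2$, and $y_i\to0$. So the middle term is $o(\sum_Ta_iw_i^2)$. Finally, (15) and the boundedness of $x$ give $a_i\ge c\rho^{-3}$. Hence, for large $k$,
$$w^TH^*w\ge c\rho^{-3}-\epsilon>0.$$
This contradicts (17). ∎

The threshold $\kappa-d$ is attained.

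**Example 5.1.** Let $1\le d\le\kappa$, $n=\kappa+1$ and $f=\frac12\|x-e\|^2$, with the constraints $x_1=\dots=x_{d+1}$. Consider the point with $d+1$ zeros followed by $\kappa-d$ ones. It has defect $d$. It is a strict local minimizer of CCOP, and hence a limit by Proposition 4.1. The only KKT point of the parent problem is $e$.

The remaining hypotheses are also needed.

**Example 5.2.** Let $n=2$, $\kappa=1$ and $\bar\Lambda=0$, with no other constraints. For $x_1x_2\ne0$, the minimizer of $\mathscr L(x,\cdot)$ and its value are
$$y_i=s/x_i^2,\qquad\mathscr L=f(x)+\rho s/2,\qquad\text{where } s=(1+x_1^{-2}+x_2^{-2})^{-1}.$$
We always use this $y$. Then
$$Q(p,q)\ge p^T\nabla^2f(x)p+\rho\sum_{i=1}^2(y_i^2p_i^2+4x_iy_ip_iq_i+x_i^2q_i^2)+\rho(q_1+q_2)^2. \tag{18}$$
In each case below, the iterate is infeasible and depends only on $\rho$, so Step 4 drives $\rho$ to infinity. The iterates $x^k$ tend to the origin, which has defect zero and is not B-stationary.

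(i) *The condition $\rho\epsilon\to0$ cannot be weakened to boundedness.* Let $f=\frac12\|x-e\|^2$, so that (a) holds. For $x=(\xi,\xi)$ we have $y_i=1/(2+\xi^2)$. The stationarity equation $\xi-1+\rho\xi y_i^2=0$ has a root $\xi\sim4/\rho$. By (18), $Q\ge-3\rho\xi^2\|q\|^2$, so $\epsilon=49/\rho$ is admissible for large $\rho$. These points are exactly stationary and satisfy (4). Thus the sign condition without (7) is also insufficient.

(ii) *The exponent $3$ in (b) is optimal.* Let $f=\frac12(x_2-1)^2$, and let $\epsilon=\epsilon(\rho)$ satisfy $\rho\epsilon\to0$ and $\rho^3\epsilon\to\infty$. Choose $x_1\downarrow0$ so slowly that $\rho^3\epsilon x_1^4\to\infty$. Then $\rho x_1\to\infty$, and the equation $\partial\mathscr L/\partial x_2=0$ has a root $x_2\sim1/\rho$. Moreover,
$$\rho y_1^2\sim\rho^{-3}x_1^{-4}=o(\epsilon),$$
so (5) holds. The two summands in (18) are at least $\frac12x_1^2q_1^2-7y_1^2p_1^2$ and $-3x_2^2q_2^2$, respectively. For large $\rho$,
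$$3x_2^2q_2^2\le6x_2^2\big(q_1^2+(q_1+q_2)^2\big)\le\tfrac12x_1^2q_1^2+(q_1+q_2)^2.$$
Hence $Q\ge-7\rho y_1^2p_1^2$, and (7) holds.

(iii) *Condition (a) cannot be dropped for general $f$, even if $\epsilon=0$.* Let $f=\frac14x_1^4-x_1x_2+\frac12(x_2-1)^2$. Substitute $x_1=\rho^{-1/3}u$ and $x_2=\rho^{-1}+\rho^{-7/6}z$. Uniformly near $(u,z)=(1,0)$,
$$f+\frac{\rho s}2=\frac12-\frac1{2\rho}+\rho^{-4/3}\Big(\frac{u^4}4-u+\frac{z^2}2+o(1)\Big).$$
The limiting function has a strict minimum at $(1,0)$. So $\mathscr L$ has local minimizers whose $x$-parts tend to the origin.

The directions used in Lemma 3.2 also settle feasibility. The next result needs neither positivity nor the reset rule.

**Theorem 5.2.** *Let $(g,h)$ be affine with Jacobian $M$, and let the parent problem be feasible. If $\kappa\ge\operatorname{rank}M$, then every accumulation point of Algorithm 3.1 is feasible for the relaxation.*

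*Proof* We may assume that $\rho_k\to\infty$. In this proof, $(x,y)$ denotes the accumulation point. Put
$$\varphi=\tfrac12\|g_+\|^2+\tfrac12\|h\|^2,\qquad s=(n-\kappa-e^Ty)_+.$$
Dividing (5) and (6) by $\rho_k$ and passing to the limit gives
$$-\nabla\varphi(x)-x\circ y\circ y\in N_X(x),\qquad x_i^2y_i+(y_i-1)_+=s\quad\text{for all }i. \tag{19}$$

Suppose that $s>0$. Then all $y_i$ are positive, and $\sum_i(1-y_i)=\kappa+s$. So $E=\{i:y_i<1\}$ has more than $\kappa\ge\operatorname{rank}M$ elements. Choose $p\ne0$ supported in $E$ with $Mp=0$.

On $E$ we have $x_i^2y_i=s$, and hence $x_i\ne0$. Put $q_i=-y_ip_i/x_i$ on $E$ and $q_i=0$ elsewhere. Since $\nabla\varphi(x)$ lies in the row space of $M$, (19) gives
$$e^Tq=-\frac1s\sum_{i\in E}x_iy_i^2p_i=\frac1s\nabla\varphi(x)^Tp=0.$$
For large $k$ in the subsequence, $E\subseteq F$ and $E\cap B=\emptyset$. Therefore
$$Q(p,q)/\rho_k\to-2\sum_{i\in E}y_i^2p_i^2<0,$$
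which contradicts (7).

Thus $s=0$. Now (19) gives $y\le e$ and $x\circ y=0$. It also shows that $x$ minimizes the convex function $\varphi$ on $X$. Hence $\varphi(x)=0$. ∎

The rank bound is the one under which Carathéodory's theorem guarantees a $\kappa$-sparse feasible point. It cannot be improved, because the system $x_1=\dots=x_{\kappa+1}=1$ has no such point.

**Theorem 5.3.** *Consider a convex quadratic function $f$ and the constraints*
$$Mx=b,\qquad x\in X,\qquad\|x\|_0\le\kappa,$$
*where $M$ has $\ell$ rows and $0\le \ell\le\kappa$. Suppose that the parent problem is feasible, and that $b$ is not in the span of fewer than $\ell$ columns of $M$. Let Assumption 4.1 hold, and let $\rho_k^3\epsilon_k\to0$.*

*Then, for every accumulation point $(x^*,y^*)$, the point $x^*$ is a local minimizer of CCOP. It is a global minimizer if $\|x^*\|_0<\kappa$. If $f$ is strictly convex, every local minimizer of CCOP arises in this way.*

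*Proof* The point is feasible by Theorem 5.2. The hypothesis on $b$ gives $\operatorname{rank}M_S=\ell$, so $d(x^*)=0$.

If $\|x^*\|_0<\kappa$, then $x^*$ solves the convex parent problem by Theorem 5.1(b). If $\|x^*\|_0=\kappa$, then by (3) and convexity it minimizes $f$ among the feasible points supported in $S$. These include all nearby feasible points.

If $f$ is strictly convex, a local minimizer is the unique minimizer on each of the finitely many convex pieces of the feasible set that contain it. It is therefore strict, and Proposition 4.1 applies. ∎

Theorem 5.3 covers best subset selection and sparse nonnegative least squares with any design matrix ($\ell=0$). It also covers sparse mean–variance portfolios on the simplex ($\ell=1$). In all three cases $\kappa\ge1$ is arbitrary.

## 6 Final Remarks

As a property of a point, CC-PAM-stationarity does not detect the spurious minimizers of the relaxation. Imposed on the iterates of a second-order method, its sign condition removes them for generic problems. With the reset rule, it also removes them for the quadratic problems of Theorem 5.3, where feasibility is automatic.

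The results have limits. Unlike the swap method of [6], ours uses second derivatives, and for nonquadratic problems it needs nondegeneracy or condition (a), as Example 5.2(iii) shows. When $d>0$, we do not claim B-stationarity of limits with $\kappa-d\le\|x^*\|_0<\kappa$. We have not determined which points in this range can occur.
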